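# The Exact Price of Breaking Even in Online Contextual Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In online contextual learning with limited feedback, an abstention reveals the current loss function and costs nothing, while a prediction is charged and reveals nothing. The existing scheme for zero regret estimates how hard each context is. We ask what this knowledge is worth, and how many abstentions zero regret really requires. For squared loss we answer both questions with sharp constants. If context $c$ occurs $\tau_c$ times, matching the best competitor on every label sequence takes $\frac{\pi}{2}\sum_c\sqrt{\tau_c}$ abstentions, up to an additive logarithm per context, and a schedule that ignores the labels attains this. To the same precision, we find the whole Pareto frontier between abstentions and the ratio to the competitor's loss. We also compute the optimum when the relative difficulties of the contexts are known. Without a known horizon, the optimal constant is $2\sqrt{\kappa}$ for losses of condition number $\kappa$.

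**Keywords:** Online learning, Limited feedback, Abstention, Minimax constants

## 1. Introduction

A sensor answers a stream of regression tasks with a small local model, and may forward any task to an accurate server. Forwarding costs energy, but it removes the error on that task and is the sensor's only source of labels. A natural target is to *break even*: to incur no more total loss than the best local model chosen in hindsight.

Ray Chowdhury, Gangrade, Cutkosky and Saligrama formulated this target for smooth convex losses that are i.i.d. within each of $K$ contexts. Their algorithm estimates the competitor's loss in every context and chooses abstention rates that make a regret bound non-positive. They point out that contexts can be hedged, with surplus on a hard context paying for regret on an easy one. Their benchmark is the best schedule for that particular regret bound, which requires $\Omega(\tau_c^{2/3})$ abstentions on some context $c$. It is not a lower bound for other learners. Does a learner need to know the difficulties at all, and how much can it save by knowing them?

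The closest other work concerns paid advice. Russo et al. (2024) study experts with $k$ best-action queries in $T$ rounds. When feedback comes only with a query, their tight regret bound is $\Theta(\min\{T/\sqrt k,\,T^2/k^2\})$. Bhaskara et al. (2021) obtain logarithmic regret for linear losses on a ball from $O(\sqrt T)$ hints, under full feedback. The idea of cancelling regret with queries made at a rate of order $t^{-1/2}$ appears there. Di Gregorio et al. (2026) treat convex losses with comparison probes, also under full feedback. Label-efficient prediction (Cesa-Bianchi et al., 2005; van der Hoeven et al., 2022) and online active regression (Chen et al., 2022) limit the number of labels but still count the loss on queried rounds. Takimoto and Warmuth (2000) solve the full-feedback squared-loss game exactly. To our knowledge, the minimax cost of breaking even has not been determined for curved losses.

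We show that with curvature, the difficulty of a context cancels out: the loss removed by abstaining and the error of importance weighting are multiples of the same residual. Balancing them gives a schedule that depends only on visit counts. Our main technical step is a matching lower bound for all adaptive learners, proved with a drifting Gaussian prior. For squared loss and one context, the optimal number of abstentions is $\sqrt T$ times the following constant.

| | known horizon | unknown horizon |
|---|---|---|
| i.i.d. labels | $1$ | $\sqrt2$ |
| arbitrary labels | $\pi/2$ | $2$ |

With several contexts, knowing the relative difficulties improves the constant $\pi/2$ exactly when the per-round difficulties differ, and we compute by how much. Unlike Ray Chowdhury et al., we assume curvature. In return, our guarantees hold on arbitrary streams, a case they left open.

## 2. Preliminaries

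Let $W\subset\mathbb R^d$ be compact and convex, with more than one point. A stream of $T$ contexts and losses is fixed before play, and context $c\in[K]$ occurs $\tau_c\ge1$ times. On the $s$-th visit to $c$, the learner sees $c$ and makes a choice. It can abstain, observe $f_{c,s}$ and pay zero. Or it can play $w_{c,s}\in W$, pay $f_{c,s}(w_{c,s})$ and observe nothing. Write $L$ for its total loss and $A$ for its number of abstentions, and let
$$L_c^*=\min_{u\in W}\sum_{s=1}^{\tau_c}f_{c,s}(u),\qquad L^*=\sum_{c=1}^K L_c^*.$$
The learner *breaks even* on a stream if $\mathbb E L\le L^*$.

A *squared loss* is $f(w)=\|w-y\|^2$ with label $y\in W$. More generally, a differentiable $f:\mathbb R^d\to[0,\infty)$ with a zero in $W$ is *$\kappa$-conditioned* if, for all $v,w$,
$$\|v-w\|^2\le f(v)-f(w)-\langle\nabla f(w),v-w\rangle\le\kappa\|v-w\|^2 .$$
Any known strong convexity constant can be normalized in this way. Squared losses are the case $\kappa=1$.

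**The frontier.** For $\rho>0$, consider learners that know $\boldsymbol\tau=(\tau_1,\dots,\tau_K)$ and satisfy $\mathbb EL\le\rho L^*$ on every squared-loss stream with these counts. Let $A^*(\boldsymbol\tau,\rho)$ be the infimum of their worst-case $\mathbb EA$. Put $\Lambda(\tau)=1+\log\tau$ and
$$\varphi(\beta)=\int_0^1\Big(\beta+\sqrt{\beta^2+1/x-1}\Big)dx,\qquad F(\tau,\varepsilon)=\sqrt\tau\,\varphi\big(\varepsilon\sqrt\tau/2\big).\tag{1}$$
Integrating over level sets gives $\varphi(\beta)=2\beta_++\int_{|\beta|}^\infty\frac{dz}{z^2+1-\beta^2}$, where $\beta_+=\max\{\beta,0\}$. In particular,
$$\varphi(\beta)=2\beta_++\frac{\arccos|\beta|}{\sqrt{1-\beta^2}}\quad\text{for }|\beta|<1,\qquad\varphi(0)=\frac\pi2 .$$
By (1), $\varphi$ is strictly convex, and $\varphi'$ is a continuous increasing bijection from $\mathbb R$ onto $(0,2)$ with $\varphi'(0)=1$.

**An identity for the competitor's loss.** Fix a context and drop its index. Let $a_s=1/s-1/\tau$, and let $I_s\sim\mathrm{Bernoulli}(p_s)$ be independent, with $p_s>0$ for $s<\tau$. Consider the importance-weighted running mean
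$$x_{s+1}=x_s+\frac{I_s}{sp_s}e_s,\qquad e_s=y_s-x_s .$$
The appendix shows that, for every label sequence,
$$L^*=\sum_{s=1}^{\tau}\Big(1-\frac1\tau-\frac{a_s}{p_s}\Big)\mathbb E\|e_s\|^2,\tag{2}$$
where $a_\tau/p_\tau$ is read as $0$.

**Gaussian streams.** Our lower bounds use real Gaussian labels even though $W$ is bounded. The loss classes and guarantees are invariant under rigid motions and under the rescaling $f(w)\mapsto t^2f(w/t)$. We may therefore assume that the segment $[-r,r]$ on the first axis is a diameter of $W$, with $r$ as large as we like.

Feeding a learner the labels clipped to this segment defines a learner for the unclipped labels. Let $Y$ be the largest magnitude among the labels and the competitor. If $Y\le r$, the two games coincide. Otherwise each loss is $O(r^2+Y^2)$, and $\mathbb E[(r^2+Y^2)\mathbf 1\{Y>r\}]\to0$ as $r\to\infty$. A guarantee on $W$ thus holds on average over Gaussian labels, up to an arbitrarily small error that we suppress.

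## 3. Algorithm and Results

A learner that abstains with probability $p_s$ and otherwise plays $x_s$ pays $\sum_s(1-p_s)\mathbb E\|e_s\|^2$. This has the same form as (2). We can therefore match the two sums term by term, without knowing any residual. Setting $1-p_s=\rho(1-1/\tau-a_s/p_s)$ gives
$$p_s^2-\Big(1-\rho+\frac\rho\tau\Big)p_s-\rho a_s=0.\tag{3}$$
For $\rho=1$, the solution is approximately $\sqrt{1/s-1/\tau}$.

> **Algorithm 1** Equalized abstentions
>
> **Parameters:** counts $\tau_c$ and ratios $\rho_c>0$.
> **Initialize:** $x_{c,1}\in W$ for every $c$.
>
> On the $s$-th visit to context $c$:
> 1. Let $p$ be the larger root of (3) with $(\tau,\rho)=(\tau_c,\rho_c)$.
> 2. With probability $p$, abstain and set $x_{c,s+1}=x_{c,s}+(y_{c,s}-x_{c,s})/(sp)$.
> 3. Otherwise, play the projection of $x_{c,s}$ onto $W$ and set $x_{c,s+1}=x_{c,s}$.

**Optimal abstentions.** The lower bound rests on a distribution under which no learner can trade abstentions for loss at a better rate.

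**Lemma 1.** *For every $\tau\ge1$ and $\varepsilon<1$, there is a centered Gaussian label sequence in $\mathbb R^\tau$ on which every single-context learner satisfies*
$$\mathbb E[L+A]\ge(1-\varepsilon)\,\mathbb EL^*+F(\tau,\varepsilon)-11\Lambda(\tau).$$
*Here plays and competitors range over $\mathbb R$.*

This determines the Pareto frontier.

**Theorem 2.** *For all $\boldsymbol\tau$ and all $\rho>0$,*
$$-11\sum_{c}\Lambda(\tau_c)\;\le\;A^*(\boldsymbol\tau,\rho)-\sum_{c}F(\tau_c,1-\rho)\;\le\;\sum_{c}\Lambda(\tau_c).$$
*Algorithm 1 with $\rho_c=\rho$ attains the upper bound. In particular,*
$$A^*(\boldsymbol\tau,1)=\frac\pi2\sum_c\sqrt{\tau_c}\pm O\big(K\Lambda(T)\big).$$

The bounds do not involve $d$, the diameter of $W$, or $L^*$. With one context, ratio $1-2/\sqrt T$ costs about $3\sqrt T$ abstentions, and ratio $1+2/\sqrt T$ costs about $\sqrt T$. For a fixed $\rho>1$ the main term is itself logarithmic, so the theorem does not give its constant.

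*Proof.* Fix a context and put $\varepsilon=1-\rho$. The roots of (3) have non-positive product, and the polynomial equals $\rho(1-1/s)\ge0$ at $1$. Hence $p_s\in[0,1]$, and $p_s>0$ for $s<\tau$.

For $s<\tau$, the factor $1-p_s$ is $\rho$ times the coefficient in (2). For $s=\tau$ we have $p_\tau=(\varepsilon+\rho/\tau)_+$, so $1-p_\tau\le\rho(1-1/\tau)$. Projection onto $W$ cannot increase the distance to a label. Summing over visits and contexts gives $\mathbb EL\le\rho L^*$.

To count abstentions, let
$$\bar p(x)=\frac{\varepsilon+\sqrt{\varepsilon^2+4(1/x-1/\tau)}}2,\qquad 0<x\le\tau .$$
This function is non-negative and decreasing, with integral $F(\tau,\varepsilon)$. The value $\bar p(s)$ is the larger root of $p^2-\varepsilon p-a_s$. The smaller root is at most $-\varepsilon_-$, where $\varepsilon_-=\max\{-\varepsilon,0\}$. If $p_s>\bar p(s)$, then by (3),
$$(p_s-\bar p(s))(p_s+\varepsilon_-)\le p_s^2-\varepsilon p_s-a_s=-\varepsilon\Big(a_s+\frac{p_s}\tau\Big)+\frac{p_s}\tau\le\frac{\varepsilon_-+p_s}{s}.$$
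So $p_s\le\bar p(s)+1/s$ in all cases, and $\sum_sp_s\le F(\tau,\varepsilon)+\Lambda(\tau)$.

For the lower bound, fix any order of the contexts and draw their label sequences independently from Lemma 1. From the viewpoint of one context, the labels of the others are private randomness of the learner. The lemma therefore applies to each context. Sum these inequalities and use $\mathbb EL\le\rho\,\mathbb EL^*$. ∎

*Proof sketch of Lemma 1.* The labels are noisy readings of a Gaussian random walk. Each abstention adds a known amount of posterior precision, and the drift removes precision. A learner must either replace the lost precision with further abstentions or predict with a large posterior variance. We tune the drift so that the best compromise is the rate $\bar p(s)$, and certify this with the potential $b_s/V+\log V$ of the posterior variance $V$. The appendix has the full proof.

**The value of hedging.** Theorem 2 shows that hedging has no leading-order value in the worst case. Now suppose that the learner is told the relative difficulties, much as the benchmark of Ray Chowdhury et al. is told the $L_c^*$. Fix probability vectors $\mu,\ell$ with positive entries, and let $\tau_c/T\to\mu_c$. Let $A^*_\eta$ be the minimax number of abstentions needed to break even when only squared-loss streams satisfying
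$$|L_c^*-\ell_cL^*|\le\eta L^*\quad\text{for all }c\tag{4}$$
are allowed.

**Theorem 3.** *As $T\to\infty$ and then $\eta\to0$, both the lower and the upper limit of $A_\eta^*/\sqrt T$ tend to*
$$\Gamma(\mu,\ell)=\min\Big\{\sum_c\sqrt{\mu_c}\,\varphi(\beta_c)\;:\;\sum_c\frac{\beta_c\ell_c}{\sqrt{\mu_c}}\ge0\Big\}.$$
*Moreover, $\Gamma(\mu,\ell)\le\frac\pi2\sum_c\sqrt{\mu_c}$, with equality if and only if $\ell=\mu$.*

This convex program plays the role of their oracle problem, but its value is optimal among all learners. For $K$ equally frequent contexts, the saving approaches a factor of $K$ as one context's share $\ell_c$ approaches $1$. The proof is in the appendix.

**Unknown horizons and general curved losses.** When the counts are unknown, we use gradient descent with the step size for strongly convex losses (Hazan et al., 2007), separately in each context. On visit $s$:

- If $s\le\kappa$, abstain and set $w_{s+1}=\arg\min_{w\in W}\{f_s(w)+(s-1)\|w-w_s\|^2\}$.
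- If $s>\kappa$, abstain with probability $p_s=\sqrt{\kappa/s}$ and otherwise play $w_s$. With $I_s$ the abstention indicator, let $w_{s+1}$ be the projection of $w_s-\frac{I_s}{2sp_s}\nabla f_s(w_s)$ onto $W$.

Say that a single-context learner has *rate* $\alpha$ if it does not know $T$ and there is a constant $\alpha_0$ such that $\mathbb EA\le\alpha\sqrt T+\alpha_0$ for all $T$ and all admissible streams.

**Theorem 4.** *On every stream of $\kappa$-conditioned losses, this learner breaks even at every horizon, with $\mathbb EA\le2\sum_c\sqrt{\kappa\tau_c}$. No single-context learner that breaks even at every horizon on all such streams has rate below $2\sqrt\kappa$.*

*Proof of the upper bound.* Fix a context and $u\in W$. We claim that, conditionally on the past,
$$\mathbb E[\text{loss at visit }s]+s\,\mathbb E\|w_{s+1}-u\|^2\le f_s(u)+(s-1)\|w_s-u\|^2.$$
For $s\le\kappa$ the loss is zero, and the claim holds because the minimized objective is non-negative and $2s$-strongly convex.

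For $s>\kappa$, let $g=\nabla f_s(w_s)$. Smoothness and non-negativity give the self-bounding inequality $\|g\|^2\le4\kappa f_s(w_s)$ (cf. Srebro et al., 2010). Hence
$$\begin{aligned}
s\,\mathbb E\|w_{s+1}-u\|^2&\le s\|w_s-u\|^2+\langle g,u-w_s\rangle+\frac{\|g\|^2}{4sp_s}\\
&\le(s-1)\|w_s-u\|^2+f_s(u)-\Big(1-\frac{\kappa}{sp_s}\Big)f_s(w_s).
\end{aligned}$$
Since $\kappa/(sp_s)=p_s$, this is the claim. Telescoping gives $\mathbb EL\le L^*$, and $\sum_{s\le\tau}\sqrt{\kappa/s}\le2\sqrt{\kappa\tau}$. ∎

The lower bound is proved in the appendix, along with the following result for one context with i.i.d. losses. In that model, breaking even means $\mathbb EL\le\mathbb E\sum_sf_s(u)$ for every loss distribution and every $u\in W$.

**Theorem 5.** *For i.i.d. squared losses and known $T$, the minimax number of abstentions lies between $\sqrt{T+1}-1$ and $\lceil\sqrt T\rceil$. For unknown $T$, the optimal rate is $\sqrt2$. For i.i.d. $\kappa$-conditioned losses with $\kappa$ fixed, $(1-o(1))\sqrt{\kappa T}$ abstentions are necessary even if $T$ is known.*

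So the learner of Theorem 4 is asymptotically within a factor of two of any learner designed for i.i.d. losses and a known horizon.

**Remark 6.** *Some curvature is necessary for sublinear bounds that hold on all streams. Let $W=[0,1]$ and allow all smooth convex losses. Suppose a learner predicts with positive probability at some round of the all-zero stream. Replacing that round's loss by $w^2$ or $(1-w)^2$ keeps $L^*=0$, and one of the two choices makes $\mathbb EL>0$. Breaking even on all streams therefore forces $T$ abstentions on the all-zero stream.*

**Conclusion.** For curved losses, breaking even requires no estimate of difficulty. For squared loss, both its cost and the value of knowing the difficulties have sharp constants. We have not determined the known-horizon constant for $\kappa>1$, which lies between $\sqrt\kappa$ and $2\sqrt\kappa$. It also remains open how much of the saving in Theorem 3 is available to a learner that must still break even when (4) fails.

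## References

A. Bhaskara, A. Cutkosky, R. Kumar, and M. Purohit. Logarithmic regret from sublinear hints. *NeurIPS*, 2021.

N. Cesa-Bianchi, G. Lugosi, and G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Transactions on Information Theory*, 51(6), 2005.

C. Chen, Y. Li, and Y. Sun. Online active regression. *ICML*, 2022.

S. Di Gregorio, A. Gupta, S. Leonardi, and M. Russo. Online convex optimization with sublinear noisy probes. arXiv:2606.14640, 2026.

E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69, 2007.

R. E. Kalman. A new approach to linear filtering and prediction problems. *Journal of Basic Engineering*, 82(1), 1960.

S. Ray Chowdhury, A. Gangrade, A. Cutkosky, and V. Saligrama. Online contextual learning with limited feedback.

M. Russo, A. Celli, R. Colini-Baldeschi, F. Fusco, D. Haimovich, D. Karamshuk, S. Leonardi, and N. Tax. Online learning with sublinear best-action queries. *NeurIPS*, 2024.

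N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*, 2010.

E. Takimoto and M. K. Warmuth. The minimax strategy for Gaussian density estimation. *COLT*, 2000.

D. van der Hoeven, N. Zhivotovskiy, and N. Cesa-Bianchi. A regret-variance trade-off in online learning. arXiv:2206.02656, 2022.

## Appendix

### Proof of Equation (2)

The residuals $e_1,\dots,e_\tau$ do not depend on $p_\tau$, so we may assume $p_\tau>0$. Let $\bar y$ be the mean label, which is the best competitor. Expanding squares, conditionally on the past,
$$s\,\mathbb E\|x_{s+1}-\bar y\|^2=(s-1)\|x_s-\bar y\|^2+\|y_s-\bar y\|^2-\Big(1-\frac1{sp_s}\Big)\|e_s\|^2.$$
Summing over $s$ gives
$$L^*=\tau\,\mathbb E\|x_{\tau+1}-\bar y\|^2+\sum_s\Big(1-\frac1{sp_s}\Big)\mathbb E\|e_s\|^2 .$$
The update can be written as $sx_{s+1}=(s-1)x_s+y_s+(I_s/p_s-1)e_s$. Thus $\tau(x_{\tau+1}-\bar y)=\sum_s(I_s/p_s-1)e_s$ is a sum of martingale differences, and
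$$\tau\,\mathbb E\|x_{\tau+1}-\bar y\|^2=\frac1\tau\sum_s\Big(\frac1{p_s}-1\Big)\mathbb E\|e_s\|^2 .$$
Substituting proves (2). ∎

### Proof of Lemma 1

Write $\Lambda=\Lambda(\tau)$ and $n=\tau-1$. Since $\bar p$ is decreasing and $\bar p(x)\le1+x^{-1/2}$,
$$F(\tau,\varepsilon)\le3+\sum_{s\le n}\bar p(s).\tag{5}$$
This settles $\tau=1$, where $L^*=0$. Assume $\tau\ge2$.

**The distribution.** For $s\le n$, define
$$D_s=\sqrt{\varepsilon^2+4a_s},\quad\nu_s=\frac12\Big(1+\frac\varepsilon{D_s}\Big),\quad b_s=\nu_s(1-\nu_s)=\frac{a_s}{D_s^2},\quad v_s=\frac1{(s+1)D_s}.$$
Then $0<\nu_s<1$, $b_s\le1/4$, and $v_s^2\le\frac{\tau}{4(s+1)(\tau-s)}$. Using also $D_s\ge|\varepsilon|$, we get
$$v_s\le\frac12,\qquad\sum_{s\le n}v_s^2\le\frac\Lambda2,\qquad|\varepsilon|v_s\le\frac1{s+1}.\tag{6}$$
Set $q_s=2v_s^3$ for $s<n$, and $q_n=\nu_\tau=0$. With independent Gaussian terms, let
$$\theta_1\sim N(0,b_1),\qquad\theta_{s+1}=\theta_s+N(0,q_s),\qquad y_s=\theta_s+N(0,\nu_s).$$
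The increment after visit $s$ contributes $q_s\,s(\tau-s)/\tau=q_ss^2a_s$ to $\mathbb E\sum_j(y_j-\bar y)^2$. Hence
$$\mathbb EL^*=\Big(1-\frac1\tau\Big)\sum_{s\le n}\nu_s+\sum_{s<n}q_ss^2a_s\le\sum_{s\le n}\nu_s+2\sum_{s<n}b_sv_s.\tag{7}$$

**The learner's cost.** Condition on the learner's random seed, and let $I_s$ indicate abstention. Each $I_s$ is a function of earlier observations, so the posterior of $\theta_s$ is the Gaussian given by the Kalman (1960) recursion. Its variances $V_s$ before visit $s$ and $U_s$ after visit $s$ satisfy
$$V_1=b_1,\qquad\frac1{U_s}=\frac1{V_s}+\frac{I_s}{\nu_s},\qquad V_{s+1}=U_s+q_s.$$
Any prediction at visit $s$ has conditional expected loss at least $\nu_s+V_s$, and $V_s=U_s$ when $I_s=0$. Discarding the last visit,
$$\mathbb E[L+A]\ge\sum_{s\le n}\nu_s+\mathbb E\sum_{s\le n}\big[I_s(1-\nu_s)+(1-I_s)U_s\big].\tag{8}$$

Let $\chi_s(z)=b_s/z+\log z$. The recursion gives
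$$I_s(1-\nu_s)=b_s\Big(\frac1{U_s}-\frac1{V_s}\Big),\qquad I_sU_s=\nu_s\Big(1-\frac{U_s}{V_s}\Big)\le\log\frac{V_s}{U_s}.$$
So the bracket in (8) is at least $U_s+\chi_s(U_s)-\chi_s(V_s)$. The sum of the brackets is then at least
$$\sum_{s<n}G_s(U_s)+\chi_n(U_n)-\chi_1(b_1),\qquad G_s(U):=U+\chi_s(U)-\chi_{s+1}(U+q_s).$$
The function $\chi_n$ is minimized at $b_n$, and $D_n\le D_1$. Therefore
$$\chi_n(U_n)-\chi_1(b_1)\ge\log(b_n/b_1)\ge\log(a_n/a_1)\ge-2\Lambda .$$

**A bound for every posterior variance.** Fix $s<n$ and $U>0$, and write $v=v_s$, $q=q_s$. Since $1-4b_j=\varepsilon^2/D_j^2$,
$$b_s-b_{s+1}=\frac{\varepsilon^2}{s(s+1)D_s^2D_{s+1}^2}\ge(1-4b_{s+1})v^2\ge0.$$
By the mean value theorem, for some $z\in[U,U+q]$,
$$G_s(U)=U+\frac{b_s-b_{s+1}}U+q\Big(\frac{b_{s+1}}{z^2}-\frac1z\Big).$$
Now use $z-q\le U\le z$, the inequality $z^{-2}\ge2/(vz)-v^{-2}$, and $q=2v^3\le v^2$:
$$\begin{aligned}
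G_s(U)&\ge z+\frac{v^2(1-2v)}z-2b_{s+1}v-v^2\\
&\ge2v\sqrt{1-2v}-2b_sv-v^2\;\ge\;(2-2b_s)v-5v^2.
\end{aligned}$$
Insert this in (8) and subtract $1-\varepsilon$ times (7). By (6), $5\sum v_s^2\le5\Lambda/2$ and $2|\varepsilon|\sum b_sv_s\le\Lambda/2$. We obtain
$$\mathbb E[L+A]-(1-\varepsilon)\mathbb EL^*\ge\varepsilon\sum_{s\le n}\nu_s+\sum_{s<n}(2-4b_s)v_s-5\Lambda.\tag{9}$$

**Identifying the sum.** Directly from the definitions,
$$\bar p(s)=\varepsilon\nu_s+\frac2{sD_s}-\frac2{\tau D_s}.$$
As $2/(sD_s)=2v_s(1+1/s)$ and $v_s\le1/2$,
$$\sum_{s\le n}\frac2{sD_s}\le\sum_{s<n}2v_s+1+\Lambda .$$
Convexity of $x^{-1/2}$ gives
$$\frac1{D_{s+1}}-\frac1{D_s}\ge\frac{D_s^2-D_{s+1}^2}{2D_s^3}=\frac{2v_s}{sD_s^2}.$$
Consequently,
$$\sum_{s\le n}\frac2{\tau D_s}\ge\frac2\tau\sum_{s<n}(n-s)\frac{2v_s}{sD_s^2}=\sum_{s<n}4b_sv_s\Big(1-\frac1{\tau-s}\Big)\ge\sum_{s<n}4b_sv_s-\frac\Lambda2.$$
The right side of (9) is thus at least $\sum_{s\le n}\bar p(s)-1-\frac{13}2\Lambda$. By (5) and $\Lambda\ge1$, this is at least $F(\tau,\varepsilon)-11\Lambda$. ∎

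### Proof of Theorem 3

For $0<\lambda<2\min_c\mu_c/\ell_c$, define $\beta_c$ by $\varphi'(\beta_c)=\lambda\ell_c/\mu_c$. Over this range, $\sum_c\beta_c\ell_c/\sqrt{\mu_c}$ increases continuously from $-\infty$ to $+\infty$. Fix the $\lambda$ at which it vanishes. By the first-order conditions and strict convexity, the resulting $\beta$ is the unique minimizer defining $\Gamma$. The vector $0$ is feasible, and it is the minimizer exactly when $\ell=\mu$. This proves the last assertion.

**Upper bound.** Fix $\zeta>0$ and run Algorithm 1 with $1-\rho_c=2(\beta_c+\zeta)/\sqrt{\tau_c}$. Apply Theorem 2 to each context. Under (4),
$$\mathbb EL-L^*\le-\sum_c(1-\rho_c)L_c^*\le-\frac{2L^*}{\sqrt T}\Big(\zeta\sum_c\frac{\ell_c}{\sqrt{\mu_c}}-O(\eta)-o(1)\Big).$$
This is non-positive for small $\eta$ and large $T$. Also $\mathbb EA\le\sum_c\sqrt{\tau_c}\,\varphi(\beta_c+\zeta)+K\Lambda(T)$. Let $\zeta\to0$.

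**Lower bound.** Fix $\eta>0$. Draw the contexts' labels independently from Lemma 1, with $\varepsilon_c=2\beta_c/\sqrt{\tau_c}$. In context $c$,
$$\nu_s=\frac12\Big(1+\frac{\beta_c}{\sqrt{\beta_c^2+\tau_c/s-1}}\Big),$$
so a Riemann sum gives $\sum_s\nu_s=\tau_c(\varphi'(\beta_c)/2+o(1))$. The drift term in (7) is $O(\sqrt{T\log T})$ by (6) and Cauchy–Schwarz. Hence
$$\mathbb EL_c^*=(\lambda\ell_c/2+o(1))\,T.$$

Next, $\sqrt{L_c^*}$ is the norm of the centered Gaussian vector $(y_s-\bar y)_s$. Its covariance has operator norm $O(\sqrt{T\log T})$, since the noise contributes at most $1$ and the drift at most its trace. By Gaussian concentration of the norm, (4) fails with probability $\exp(-\Omega(\sqrt{T/\log T}))$.

Take $r=T$ in the clipping argument. Every label has variance $O(T)$, so clipping has probability $\exp(-\Omega(T))$. The variables $L$, $L^*$ and $A$ have polynomially bounded second moments, so these two events contribute $o(1)$ to their expectations.

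A learner that breaks even under (4) with worst-case budget $Q$ therefore has $\mathbb EL\le\mathbb EL^*+o(1)$ and $\mathbb EA\le Q+o(1)$ under this distribution. Summing Lemma 1 over contexts,
$$Q\ge\sum_c\sqrt{\tau_c}\,\varphi(\beta_c)-\sum_c\varepsilon_c\,\mathbb EL_c^*-O(K\log T).$$
The middle sum equals $\sqrt T\big(\lambda\sum_c\beta_c\ell_c/\sqrt{\mu_c}+o(1)\big)=o(\sqrt T)$. Thus $Q\ge(\Gamma-o(1))\sqrt T$. ∎

### Proof of the lower bound in Theorem 4

For $\delta\ge0$, let $B(y)=(1-1/\kappa)(|y|-\delta)_+^2$, and define
$$f_y(w)=(w_1-y)^2+(\kappa-1)(|w_1|-\delta)_+^2-B(y)+\sum_{i\ge2}w_i^2,$$
where $w_i$ now denotes a coordinate. This function has minimum zero, attained on the first axis between $0$ and $y$. It is therefore $\kappa$-conditioned whenever $|y|\le r$.

Draw $\theta\sim N(0,1/J_0)$ and use the losses $f_{y_s}$, where $y_s=\theta+\xi_s$ with independent $\xi_s\sim N(0,\sigma_s^2)$. The posterior precision after round $s$ is $J_s=J_0+\sum_{j\le s}I_j/\sigma_j^2$. If the learner's candidate play in round $s$ is $w$, its regret in that round against $(\theta,0,\dots,0)$ is at least
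$$(1-I_s)(w_1-y_s)^2-\xi_s^2+I_sB(y_s)-(\kappa-1)(|\theta|-\delta)_+^2 .$$
The first term has expectation at least $\mathbb E[(1-I_s)(\sigma_s^2+1/J_s)]$. The function $B$ is even and convex, and $\xi_s$ is symmetric and independent of $(\theta,I_s)$. Hence
$$\mathbb E[B(y_s)\mid\theta,I_s]\ge\mathbb EB(\xi_s)\ge(1-1/\kappa)\sigma_s^2-2\delta\sigma_s .$$
A learner that breaks even at horizon $T$ must therefore satisfy
$$\sum_{s\le T}\mathbb E\frac{1-I_s}{J_s}\le\sum_{s\le T}\Big(\frac{\sigma_s^2}\kappa+2\delta\sigma_s\Big)\mathbb EI_s+(\kappa-1)T\,\mathbb E(|\theta|-\delta)_+^2.\tag{10}$$

Suppose that the learner has rate $\alpha$. Choose $J_0=T^{3/4}$, $\sigma_s^2=(s+J_0)^{-1/2}$ and $\delta=T^{-1/3}$. Put
$$X=\sum_{s\le T}\sigma_s^2\,\mathbb EI_s,\qquad Z=\sum_{s\le T}\frac1{s+J_0}=\frac14\log T+O(1).$$
The last term of (10) is $o(1)$ because $\delta^2J_0=T^{1/12}$. Uniformly in $s\le T$, we have $\delta=o(\sigma_s)$ and $1/J_0=o(\sigma_s^2)$. So (10) gives
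$$\sum_{s\le T}\mathbb E[1/J_s]\le(1/\kappa+o(1))X+o(1).$$

In the other direction, apply $1/J\ge2x-x^2J$ with $x=1/(\sqrt\kappa(s+J_0))$. Since $\sum_{s\ge j}(s+J_0)^{-2}\le1/(j+J_0-1)$,
$$\sum_{s\le T}\mathbb E\frac1{J_s}\ge\frac{2Z}{\sqrt\kappa}-\frac1\kappa\sum_{s\le T}\frac{\mathbb EJ_s}{(s+J_0)^2}\ge\frac{2Z}{\sqrt\kappa}-\frac{1+(1+o(1))X}\kappa .$$
Together these yield $X\ge(\sqrt\kappa-o(1))Z$.

Finally, $\sigma_s^2$ is decreasing and $\sum_{j\le s}\mathbb EI_j\le\alpha\sqrt s+\alpha_0$. Summation by parts gives
$$X\le O(1)+\frac\alpha2\int_0^T\frac{dx}{\sqrt{x(x+J_0)}}=\frac\alpha2Z+O(1).$$
Letting $T\to\infty$ shows that $\alpha\ge2\sqrt\kappa$. ∎

### Proof of Theorem 5

**Upper bounds.** Let $\sigma^2=\mathbb E\|y-\mathbb Ey\|^2$, the best competitor's expected loss per round. Predicting the mean of $k$ observed labels costs $(1+1/k)\sigma^2$ in expectation.

If $T$ is known, abstain on the first $k=\lceil\sqrt T\rceil$ rounds and then predict their mean. The expected loss is $(T-k)(1+1/k)\sigma^2\le T\sigma^2$.

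If $T$ is unknown, abstain at the rounds $k(k+1)/2$, $k\ge1$, and otherwise predict the observed mean. There are at most $\sqrt{2T}$ such rounds. The $k$-th abstention is followed by $j\le k$ predictions, and these $j+1$ rounds cost $j(1+1/k)\sigma^2\le(j+1)\sigma^2$.

**Lower bounds.** Take $\sigma_s=1$ in the construction above. Given $\theta$, the losses are i.i.d., also after clipping, so (10) applies. Write $Q=\mathbb EA$. By Jensen's inequality, the left side of (10) is at least
$$\mathbb E\frac{T-A}{J_0+A}\ge\frac{T-Q}{J_0+Q}.$$

For squared loss, take $\kappa=1$, $\delta=0$ and $J_0=1$. Then $(T-Q)/(1+Q)\le Q$, that is, $Q\ge\sqrt{T+1}-1$.

With the same parameters, $\sum_sI_s/J_s\le\log(T+1)$. For a learner of rate $\alpha$, (10) and Jensen's inequality then give
$$\sum_{s\le T}\frac1{1+\alpha\sqrt s+\alpha_0}\le\alpha\sqrt T+\alpha_0+\log(T+1).$$
Letting $T\to\infty$ yields $2/\alpha\le\alpha$, so $\alpha\ge\sqrt2$.

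For general $\kappa$, take $J_0=T^{1/4}$ and $\delta=T^{-1/10}$. The last term of (10) is $o(1)$, so
$$\frac{T-Q}{T^{1/4}+Q}\le\Big(\frac1\kappa+o(1)\Big)Q+o(1).$$
This forces $Q\ge(1-o(1))\sqrt{\kappa T}$. ∎
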